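# THE SIZE OF THE COARSEST COLLOCATION GRID FOR ELLIPTIC OPTIMAL CONTROL WITH AFFINE UNCERTAIN COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how many collocation points make a discretized Hessian spectrally equivalent to the exact one as the control penalty $\alpha$ tends to zero. We treat distributed linear-quadratic control of a diffusion equation whose coefficient is affine in a fixed number $M$ of uniform random variables. Standard estimates call for $\mathcal O((\log\frac1\alpha)^M)$ points. We prove that $\mathcal O((\log\log\frac1\alpha)^M)$ points suffice whenever the ratio of the coefficient to its mean is Hölder continuous in space. Among rules whose absolute weights sum to at most the number of points, this order is optimal in the worst case for every Hölder exponent below one, while the standard order is optimal for measurable coefficients. For isotropic Clenshaw–Curtis sparse grids with $M\ge2$, we show that the negative weights cease to destroy convexity at level $M\log_2\log\log\frac1\alpha+\mathcal O(1)$, in the worst case over each of these Hölder classes.

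**Key words.** PDE Optimization, Multilevel, Sparse Grids, Spectral Equivalence, Doubling Inequality

**AMS subject classifications.** 49M41, 65D32, 65F08, 65N35

## 1. Introduction.

Multilevel methods for optimization under uncertainty save PDE solves by moving work to small sets of collocation points. This work asks how small those sets can be for the problem

$$\min_{z\in L^2(D)}\ \widehat J(z)=\frac12E\big[\|\mathbf S(y)z-\bar w\|^2\big]+\frac\alpha2\|z\|^2,\tag{1.1}$$

where $\mathbf S(y)$ is the solution operator of a diffusion equation with coefficient $a_0(x)(1+y\cdot\psi(x))$ and $y$ is uniform on $[-1,1]^M$. We fix $M$ and let $\alpha\to0$.

Kouri [7] applies the MG/OPT algorithm to a hierarchy of sparse-grid discretizations of such problems. The V-cycle bound in [7, Sect. 6] assumes that every discretized Hessian is positive definite, although sparse grids have negative weights. It also compares two levels through their quadrature error divided by the bottom of the spectrum, which is at most $\alpha$. Together with the exponential convergence of collocation [2], this argument certifies a coarse grid of $\mathcal O((\log\frac1\alpha)^M)$ points. We know of no better bound for coefficients that are not Lipschitz.

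Later work has largely avoided the convexity question. Martin and Nobile [9, Rem. 4.10] allow negative weights if strong convexity is assumed. Nobile and Vanzan [11, 12] combine the solutions of several problems with positive weights. The $\alpha$-robust preconditioners of [10] exclude sparse grids and act on all samples. For Lipschitz $\psi$, the product rule makes the solution operators equivalent in the $L^2$ norm, in the sense of [4], so a fixed grid serves for all $\alpha$. A discrete argument of this kind is used for stochastic Galerkin systems in [8].

We show that any Hölder continuity of $\psi$ lowers the standard count exponentially, and that the resulting counts are sharp.

| Regularity of $\psi$ | Worst-case order of the number of points |
|---|---|
| bounded and measurable | $(\log\frac1\alpha)^M$ |
| Hölder with exponent $s\in(0,1)$ | $(\log\log\frac1\alpha)^M$ |
| Lipschitz | $1$ |

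The new statements are the second row and the lower bound in the first. The upper bounds need no regularity of the domain or of $a_0$. The lower bounds use layered coefficients on a cube that do not depend on $\alpha$. They cover all rules whose absolute weights sum to at most the number of nodes, and hence all positive rules. We also locate, to within a bounded number of levels, the worst-case threshold for the positivity assumption of [7] on isotropic Clenshaw–Curtis grids with $M\ge2$.

The upper bound rests on a doubling inequality in the parameter $y$ that is uniform over all controls. Its proof combines Hadamard's three-circles argument with an operator-valued version of Agmon's weighted energy estimate [1]. The lower bound uses the Hölder roughness of Hairer and Pillai [6] and a cascade of scales in the spirit of reiterated homogenization [3].

Section 2 formulates the problem, and Section 3 collects the facts we need about quadrature. In Section 4, we prove the doubling inequality, and in Section 5, we apply it to collocation and MG/OPT. Section 6 contains the lower bounds. In Section 7, we combine the two sides, and Section 8 concludes.

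Throughout, $0<\alpha\le e^{-e}$ and $L=\log(1/\alpha)$, so that $\log L\ge1$. The norm and inner product of $L^2(D)$ carry no subscript. The positive constants $c$ and $C$ may depend on $D$, $M$, the coefficient, and the radius $R$ fixed below. They never depend on $\alpha$, the control, the quadrature rule, or a polynomial degree.

## 2. Problem Formulation.

Let $D\subset\mathbb R^d$ be bounded and open, let $\bar w\in L^2(D)$, and let $E$ denote the uniform average over $\Gamma=[-1,1]^M$. The state $u=\mathbf S(y)z\in H_0^1(D)$ solves

$$-\nabla\cdot\big(a_0(x)\sigma(y,x)\nabla u\big)=z,\qquad \sigma(y,x)=1+y\cdot\psi(x).\tag{2.1}$$

Every affine coefficient has this form, with $\psi_m$ the $m$th mode divided by the mean. The first assumption below is always in force. The second is invoked when needed.

ASSUMPTION 2.1. *The functions $a_0:D\to\mathbb R$ and $\psi:D\to\mathbb R^M$ are measurable, $0<a_-\le a_0\le a_+$, and $|\psi(x)|_1\le\beta$ for some $\beta\in(0,1)$.*

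ASSUMPTION 2.2. *There exist $s\in(0,1]$ and $K>0$ such that $|\psi(x)-\psi(x')|_1\le K|x-x'|^s$ for all $x,x'\in D$.*

Fix $R\in(1,1/\beta)$, and let $\Sigma_r=\{y\in\mathbb C^M:|y|_\infty\le r\}$. By the Lax–Milgram lemma, $\mathbf S$ is bounded and holomorphic near $\Sigma_R$. We write

$$\mathcal M_r(z)=\max_{y\in\Sigma_r}\|\mathbf S(y)z\|,\qquad 0<r\le R.$$

For $y\in\Gamma$, the operator $\mathbf S(y)$ is self-adjoint on $L^2(D)$. The Hessian of (1.1) and its norm are therefore

$$\mathbf H=\alpha\mathbf I+E[\mathbf S^2],\qquad \|z\|_{\mathbf H}^2=\alpha\|z\|^2+E\big[\|\mathbf Sz\|^2\big].$$

## 3. Sparse-Grid Collocation.

A *rule* is a functional $E_Q[f]=\sum_{i=1}^Q\omega_if(y_i)$ with distinct nodes in $\Gamma$ and real weights that sum to one. We set $\Lambda=\sum_i|\omega_i|\ge1$. Replacing $E$ by $E_Q$ gives the objective $\widehat J_Q$ and the Hessian $\mathbf H_Q$. The quantity of interest is the relative error

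$$\varepsilon_Q=\sup_{z\ne0}\frac{|\langle(\mathbf H_Q-\mathbf H)z,z\rangle|}{\|z\|_{\mathbf H}^2}.$$

If $\varepsilon_Q<1$, then $\widehat J_Q$ is strongly convex. We write $\Pi_n$ for the polynomials in $y$ of total degree at most $n$.

### 3.1. Clenshaw–Curtis Grids.

Let $N_1=\{0\}$ and $N_j=\{\cos(\pi l/2^{j-1}):0\le l\le2^{j-1}\}$ for $j\ge2$. The interpolatory rule $E^{(j)}$ on $N_j$ has positive weights and is exact to degree $2^{j-1}$. With $E^{(0)}=0$ and $\Delta_j=E^{(j)}-E^{(j-1)}$, the isotropic Smolyak rule of level $k$ is [5]

$$\sum_{\mathbf i\in\mathcal I_k}\Delta_{i_1}\otimes\cdots\otimes\Delta_{i_M},\qquad\mathcal I_k=\Big\{\mathbf i\in\mathbb N_+^M:\sum_m(i_m-1)\le k-1\Big\}.$$

We mark its associated quantities with the subscript $k$. The next lemma isolates a negative weight by a polynomial of low degree.

LEMMA 3.1. *The level $k$ rule is exact on $\Pi_{n_k}$, where $n_k=2^{\lfloor(k-1)/M\rfloor}\ge2^{k/M-1}$, and $\Lambda_k\le(2k)^M$. If $M\ge2$ and $k\ge k_0(M)$, then some node $y^*$ has weight at most $-c2^{-k}$. Moreover, there is a polynomial $P$ of degree at most $C2^{k/M}$ such that $P(y^*)=1$, $P=0$ at all other nodes, and $|P|\le2^M$ on $\Gamma$.*

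*Proof.* The set $\mathcal I_k$ contains $\{1,\dots,j\}^M$ for $j=1+\lfloor(k-1)/M\rfloor$, and all other terms annihilate $\Pi_{n_k}$. This gives exactness. The bound on $\Lambda_k$ follows from $|\mathcal I_k|\le k^M$.

Let $w_j(\xi)$ be the weight of $\xi$ in $E^{(j)}$, taken to be zero if $\xi\notin N_j$. With $n=2^{j-1}$, an interior node has weight [13]

$$w_j(\cos\theta)=\frac1n\Big(1-\sum_{l=1}^{n/2}\frac{b_l\cos2l\theta}{4l^2-1}\Big)=\frac{\pi}{2^j}\big(\sin\theta+\mathcal O(2^{-j})\big).$$

Here $b_l=2$ for $l<n/2$ and $b_{n/2}=1$. The second equality is the Fourier series of $|\sin\theta|$.

Put $p=2$ if $M=2$ and $p=1$ if $M\ge3$. Choose $\mathbf i$ with $\sum_m(i_m-1)=k-1-p$ and $|i_m-k/M|\le C$. Let $y^*_m$ be a point of $N_{i_m}\setminus N_{i_m-1}$ closest to zero. The weight of $y^*$ is

$$\sum_{\mathbf l\ge0,\ |\mathbf l|_1\le p}\ \prod_m\big(w_{i_m+l_m}-w_{i_m+l_m-1}\big)(y_m^*).$$

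Divide this by $\prod_mw_{i_m}(y^*_m)\ge c2^{-k}$. As $k\to\infty$, the $m$th factor tends to $1$ if $l_m=0$ and to $-2^{-l_m}$ otherwise. The quotient thus tends to $1-M/2$ if $M\ge3$, and to $1-1-\frac12+\frac14$ if $M=2$. Both limits are negative.

Let $P$ be the product over $m$ of the Lagrange polynomials of $N_{i_m+p}$ at $y_m^*$. Each factor has the Chebyshev expansion $\frac2n\sum''_{0\le l\le n}T_l(y_m^*)T_l$ with $n=2^{i_m+p-1}$, where the end terms are halved. It is therefore bounded by $2$. Suppose $y$ is a node with $P(y)\neq0$. Then each $y_m$ either equals $y_m^*$ or first appears at a level above $i_m+p$. The second alternative is excluded by the definition of $\mathcal I_k$, so $y=y^*$. $\square$

### 3.2. Polynomial Estimates.

For $P=\sum_\nu P_\nu y^\nu$ with coefficients in a Hilbert space, let $\|P\|_{\ell^1}=\sum_\nu\|P_\nu\|$. With $C_1=6(M+1)$,

$$\|P\|_{\ell^1}\le C_1^n\,E\big[\|P\|^2\big]^{1/2}\qquad\text{if }\deg P\le n.\tag{3.1}$$

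Indeed, the three-term recurrence shows that the normalized Legendre polynomial of degree $j$ has $\ell^1$ norm at most $3^j\sqrt{2j+1}\le6^j$, and $\dim\Pi_n\le(M+1)^n$.

Next, let $f$ be holomorphic near $\Sigma_R$, with Taylor polynomial $f_n$ of total degree $n$. Cauchy's estimate for $t\mapsto f(ty)$ gives

$$\max_{\Sigma_r}\|f-f_n\|\le\frac{(r/R)^{n+1}}{1-r/R}\max_{\Sigma_R}\|f\|,\qquad r<R.\tag{3.2}$$

## 4. A Doubling Inequality in Sample Space.

The main result of this section bounds $\mathcal M_R(z)$ by $\|z\|_{\mathbf H}$ times a power of $L$. The idea is as follows. On a ball of radius $\ell$ about $x_0$, the function $\sigma$ is a constant multiple of $1+\tilde y\cdot(\psi-\psi(x_0))$, where $\tilde y=y/\sigma(y,x_0)$. This expression remains elliptic for $|\tilde y|$ up to order $\ell^{-s}$. Fine scales of the state are thus analytic on a large disc in a variable that moves with $x_0$. A three-circles argument passes from scale $\ell$ to scale $\sqrt\ell$, and $\mathcal O(\log L)$ such steps reach scale one.

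In Sections 4.1 and 4.2, Assumption 2.2 holds. We fix $y\in\Sigma_R$ and put $q=y\cdot\psi$. Then $|q|\le\beta_1=R\beta<1$, and $q$ has Hölder constant $K_1=RK$. No constant depends on $y$.

### 4.1. Truncated Power Series.

Fix $n\ge1$, and equip the algebra $\mathcal T=\mathbb C[t]/(t^{n+1})$ with the Hilbert norms

$$|w|_r^2=\sum_{j=0}^nr^{2j}|w_j|^2,\qquad w=\sum_{j=0}^nw_jt^j,\quad r>0.$$

Let $\|\cdot\|_r$ be the corresponding norm on $L^2(D;\mathcal T)$. Multiplication by $t$ has norm at most $r$. We regard $\sigma=1+qt$ as a function with invertible values in $\mathcal T$.

For $g\in L^2(D;\mathcal T)$ and $h>0$, define $u=\mathbf Gg$ and $v=\mathbf R_hg$ in $H^1_0(D;\mathcal T)$ by

$$-\nabla\cdot(a_0\sigma\nabla u)=\sigma g,\qquad \sigma v-h\nabla\cdot(a_0\sigma\nabla v)=\sigma g.\tag{4.1}$$

If $r<1/\beta_1$, then multiplication by $\sigma-1$ has norm at most $\beta_1r<1$. The Lax–Milgram lemma gives unique solutions and, uniformly in $h$ and $n$,

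$$\|\mathbf Gg\|_r+\|\mathbf R_hg\|_r\le C(r)\|g\|_r,\qquad r<1/\beta_1.\tag{4.2}$$

Since $\mathbf R_h=(\mathbf I+h\mathbf G^{-1})^{-1}$, we have the resolvent identities

$$\mathbf G=(h\mathbf I+\mathbf G)\mathbf R_h,\qquad h\mathbf R_h=(\mathbf I-\mathbf R_h)\mathbf G,\qquad\mathbf R_h=\Big(\frac{h'}h\mathbf I+\Big(1-\frac{h'}h\Big)\mathbf R_h\Big)\mathbf R_{h'}.\tag{4.3}$$

To introduce the moving variable, define the operators $\mathbf X=t^2\partial_t$ and $\mathbf Y=\mathbf X-t$ on $\mathcal T$. Both have norm at most $nr$. Differentiation with respect to $p\in\mathbb C$ verifies that

$$e^{p\mathbf X}w=w\Big(\frac t{1-pt}\Big),\qquad e^{p\mathbf Y}w=(1-pt)\,e^{p\mathbf X}w.$$

Consequently,

$$e^{p\mathbf Y}(\sigma w)=\big(1+(q-p)t\big)\,e^{p\mathbf X}w.\tag{4.4}$$

The norms in the moving variable are

$$[w]_r=\big\|e^{q(\cdot)\mathbf X}w\big\|_r.$$

In these norms, the bound on $\mathbf R_h$ extends to arbitrarily large radii, provided $h$ is small.

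LEMMA 4.1. *Let $r>0$ and $0<h\le h(r)=(4K_1nr)^{-2/s}/(6a_+)$. Then $[\mathbf R_hg]_r\le6e\,[g]_r$.*

*Proof.* Let $\ell=(4K_1nr)^{-1/s}$. If $f$ is the real or imaginary part of $q$, then

$$x\mapsto\inf_{x'\in D}\big(f(x')+K_1\ell^{s-1}|x-x'|\big)$$

is $K_1\ell^{s-1}$-Lipschitz and differs from $f$ by at most $K_1\ell^s$. Hence there is a bounded Lipschitz function $\phi:D\to\mathbb C$ with

$$|\phi-q|\le\frac1{2nr},\qquad|\nabla\phi|\le\frac1{2nr\ell}.$$

Set $v=\mathbf R_hg$, $V=e^{\phi\mathbf X}v$, $W=e^{\phi\mathbf X}g$, and $\tilde\sigma=1+(q-\phi)t$. Multiplication by $\tilde\sigma-1$ has norm at most $1/2$.

Test the second equation in (4.1) with $(e^{\phi\mathbf Y})^*V\in H_0^1(D;\mathcal T)$, taking inner products and adjoints with respect to $|\cdot|_r$. By (4.4),

$$\int_D\langle\tilde\sigma V,V\rangle_r+h\int_Da_0\sum_{i=1}^d\Big\langle\tilde\sigma\big(\partial_iV-\partial_i\phi\,\mathbf XV\big),\ \partial_iV+\overline{\partial_i\phi}\,\mathbf Y^*V\Big\rangle_r=\int_D\langle\tilde\sigma W,V\rangle_r.$$

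With $b=1/(2\ell)$, the real part of the sum over $i$ is at least

$$\tfrac12|\nabla V|_r^2-3b\,|\nabla V|_r|V|_r-\tfrac32b^2|V|_r^2\ \ge\ -6b^2|V|_r^2.$$

Since $6ha_+b^2\le1/4$, we obtain $\frac14\|V\|_r^2\le\frac32\|W\|_r\|V\|_r$, that is, $\|V\|_r\le6\|W\|_r$. Finally, $e^{\pm(\phi-q)\mathbf X}$ has norm at most $e^{1/2}$. Replacing $\phi$ by $q$ on both sides therefore costs a factor $e$. $\square$

We also need to pass between the two families of norms. Fix

$$\varrho_0=\frac1{2RC_1},\qquad\varrho_1\in(1,1/\beta_1),\qquad r_*=\frac{\varrho_0}2,\qquad r_0=\frac{2\varrho_1}{1-\beta_1\varrho_1}.$$

For $r<1/\beta_1$, expanding $t^j(1\mp qt)^{-j}$ gives $|e^{\pm q\mathbf X}t^j|_r\le(r/(1-\beta_1r))^j$. The Cauchy–Schwarz inequality then yields

$$[w]_{r_*}\le2\|w\|_{\varrho_0},\qquad\|w\|_{\varrho_1}\le2[w]_{r_0}.\tag{4.5}$$

### 4.2. Iteration over Scales.

The classical three-circles theorem gives the following inequality for one fixed $\theta$. Under Assumption 2.2, $\theta$ can be made arbitrarily small at a cost polynomial in $1/\theta$.

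PROPOSITION 4.2. *Let Assumption 2.2 hold. There exists $B\ge2$ such that, for all $z\in L^2(D)$ and all integers $J\ge0$,*

$$\mathcal M_R(z)\le B^{J+1}\,\mathcal M_{\varrho_0R}(z)^{1-\theta}\,\|z\|^\theta,\qquad\theta=2^{-J}.$$

*Proof.* Write $\mathbf S(ty)z=\sum_{j\ge0}u_jt^j$. The series converges for $|t|<1/\beta_1$. Fix $n\ge1$ and set $g=\sigma^{-1}z$. Then $u=\mathbf Gg$ is the truncation of this series. Parseval's identity gives $\|u\|_{\varrho_0}\le U$, where $U=\mathcal M_{\varrho_0R}(z)$.

For $j\ge0$, define

$$r_j=r_*(r_0/r_*)^{2^j},\qquad h_j=h(r_j),\qquad v_j=\mathbf R_{h_j}g,\qquad F_j=[v_j]_{r_j}.$$

Then $r_j^2=r_*r_{j+1}$ and $h_{j+1}<h_j$. The third identity in (4.3), Lemma 4.1, and the Cauchy–Schwarz inequality give

$$F_j\le6e\,[v_{j+1}]_{r_j}\le6e\,[v_{j+1}]_{r_*}^{1/2}F_{j+1}^{1/2}.$$

The second identity in (4.3), together with (4.2) and (4.5), gives

$$[v_{j+1}]_{r_*}\le Ch_{j+1}^{-1}U\le C(nr_{j+1})^{2/s}U.$$

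Moreover, $e^{q\mathbf X}g=(1-qt)z$, so Lemma 4.1 shows that $F_J\le6e(1+r_J)\|z\|$. Thus there is a constant $B_0$, independent of $n$, $j$, and $J$, such that

$$F_j\le B_0^{2^j}\big(n^{2/s}U\big)^{1/2}F_{j+1}^{1/2},\qquad F_J\le B_0^{2^J}\|z\|.$$

Raise the $j$th inequality to the power $2^{-j}$ and chain the results to get

$$F_0\le B_0^{J+1}\,n^{2/s}\,U^{1-\theta}\|z\|^\theta.$$

By the first identity in (4.3), (4.2), (4.5), and $h_0\le C$, we have $\|u\|_{\varrho_1}\le CF_0$. Hence

$$\|u_n\|\le C\varrho_1^{-n}n^{2/s}B_0^{J+1}U^{1-\theta}\|z\|^\theta.$$

This holds for every $n\ge1$, and the case $n=1$ also bounds $u_0$. Since $\varrho_1>1$, summing over $n$ bounds $\|\mathbf S(y)z\|$ as claimed. $\square$

### 4.3. Comparison with the Hessian Norm.

We now choose $J$ in terms of $\alpha$. For comparison, we include the two known endpoint cases.

THEOREM 4.3. *For all $z\in L^2(D)$, we have $\mathcal M_R(z)\le C\kappa\|z\|_{\mathbf H}$, where*

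1. *$\kappa=\alpha^{-1/2}$ in general;*
2. *$\kappa=L^\gamma$ if Assumption 2.2 holds, with $\gamma>0$ independent of $\alpha$ and $z$;*
3. *$\kappa=1$ if Assumption 2.2 holds with $s=1$.*

*Proof.* The first case follows from $\|z\|\le\alpha^{-1/2}\|z\|_{\mathbf H}$.

For the second, let $r=\varrho_0R<1$, and choose $J$ with $L\le2^J<2L$. Then $\alpha^{-\theta/2}\le e^{1/2}$, so Proposition 4.2 gives

$$\mathcal M_R(z)\le A\big(\mathcal M_r(z)+\|z\|_{\mathbf H}\big),\qquad A=CL^{\log_2B}.\tag{4.6}$$

Let $f(y)=\mathbf S(y)z$. By (3.2), $\|f-f_n\|\le\varrho_0^n\mathcal M_R(z)$ on $\Sigma_r$. Applying (3.1) to $y\mapsto f_n(ry)$, we find

$$\mathcal M_r(z)\le C_1^n\big(r^{-M/2}\|z\|_{\mathbf H}+\varrho_0^n\mathcal M_R(z)\big)+\varrho_0^n\mathcal M_R(z)\le C_1^nr^{-M/2}\|z\|_{\mathbf H}+2^{1-n}\mathcal M_R(z).$$

Take the least $n$ with $2^n\ge4A$. The last term is then absorbed by the left side of (4.6), and $C_1^n$ is bounded by a constant times a power of $L$.

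For the third case, let $y\in\Sigma_R$, $y'\in\Gamma$, and $\chi=\sigma(y',\cdot)/\sigma(y,\cdot)$. Given $g\in L^2(D)$, put $w=\mathbf S(y)g$. The product rule gives $w=\mathbf S(y')g'$, where $g'=\chi g-a_0\sigma(y,\cdot)\nabla\chi\cdot\nabla w$ satisfies $\|g'\|\le C\|g\|$. By symmetry,

$$\int_Dg\,\mathbf S(y)z=\int_Dzw=\int_Dg'\,\mathbf S(y')z.$$

Thus $\|\mathbf S(y)z\|\le C\|\mathbf S(y')z\|$, and we average over $y'$. $\square$

## 5. Error Estimation.

Theorem 4.3 converts the usual absolute quadrature bounds into relative ones. For Hölder continuous $\psi$, the conversion costs only a power of $\log(1/\alpha)$.

THEOREM 5.1. *Let $\kappa$ be as in Theorem 4.3, and let $E_Q$ be exact on $\Pi_n$. Then*

$$\varepsilon_Q\le C\Lambda\kappa^2R^{-n}.$$

*If $\varepsilon_Q\le1/2$, then the minimizers $z_Q$ of $\widehat J_Q$ and $z_*$ of $\widehat J$ satisfy*

$$\|z_Q-z_*\|_{\mathbf H}\le C\Lambda\kappa^2R^{-n}\|\bar w\|.$$

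*Proof.* By (3.2), $|(E_Q-E)[f]|\le C\Lambda R^{-n}\max_{\Sigma_R}|f|$ for holomorphic $f$. The first claim follows by taking $f(y)=\int_D(\mathbf S(y)z)^2\,dx$.

For the second, let $v=z_Q-z_*$. The two optimality conditions give

$$\langle\mathbf H_Qv,v\rangle=(E_Q-E)\Big[\int_D(\bar w-\mathbf Sz_*)\,\mathbf Sv\,dx\Big].$$

The left side is at least $\frac12\|v\|_{\mathbf H}^2$. Since $\|z_*\|_{\mathbf H}^2=E[\langle\bar w,\mathbf Sz_*\rangle]$, we have $\|z_*\|_{\mathbf H}\le\|\bar w\|$. The bracket is therefore bounded on $\Sigma_R$ by $C\kappa^2\|\bar w\|\|v\|_{\mathbf H}$. $\square$

The relative error is what governs the two-level MG/OPT cycle of [7]. Given coarse and fine rules, that cycle performs an exact line search for $\widehat J_f$ along $-\mathbf H_c^{-1}\nabla\widehat J_f(z)$, preceded and followed by conjugate gradient smoothing.

COROLLARY 5.2. *If both rules have relative error at most $\varepsilon<1/2$, then one cycle multiplies the $\mathbf H_f$-norm of the error by at most $2\varepsilon$.*

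*Proof.* The condition number of $\mathbf H_c^{-1}\mathbf H_f$ is at most $\chi=(1+\varepsilon)^2/(1-\varepsilon)^2$. By the Kantorovich inequality, the line search contracts the error by $(\chi-1)/(\chi+1)\le2\varepsilon$. Smoothing does not increase it. $\square$

## 6. Lower Bounds.

In this section, $D=(0,1)^d$, $a_0=1$, and $\psi$ depends only on the first coordinate, which we call $x$. We refer to such coefficients as *layered*. The goal is to construct controls for which $\|\mathbf S(y)z\|$ behaves like a prescribed $|P(y)|$.

We say that $\psi$ has *cost* $T(n,\eta)$ if the following holds. For every $n\ge1$, $\eta\in(0,1]$, and real $P\in\Pi_n$ with $\|P\|_{\ell^1}\le1$, there exists $Z\in C^1[0,1]$ such that

$$\|Z\|_{C^1}\le e^{T(n,\eta)},\qquad\Big|\int_0^x\frac{Z(x')}{\sigma(y,x')}\,dx'-P(y)\Theta(y,x)\Big|\le\eta\quad\text{on }\Gamma\times[0,1].\tag{6.1}$$

Here $\Theta(y,\cdot)$ is some nondecreasing function that vanishes on $[0,\frac12]$ and satisfies $C^{-n}\le\Theta(y,1)\le C^n$.

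### 6.1. Hölder Continuous Coefficients.

We use the roughness condition of [6].

ASSUMPTION 6.1. *The coefficient is layered, and Assumption 2.2 holds with $s<1$. There exist $c_0>0$ and $\vartheta\in[s,\min\{1,2s\})$ such that*

$$\operatorname{osc}_I(\xi\cdot\psi)\ge c_0|I|^\vartheta$$

*for all intervals $I\subset[0,1]$ and Euclidean unit vectors $\xi\in\mathbb R^M$.*

Such coefficients exist for every $s\in(0,1)$. Let $N=M+1$. Let $g_m$ be continuous, $1$-periodic, and piecewise affine on the mesh $N^{-1}\mathbb Z$, with $g_m(l/N)=\delta_{lm}$ for $0\le l\le N$. For small $c$, set

$$\psi_m(x)=c\sum_{j\ge0}N^{-sj}g_m(N^jx),\qquad m=1,\dots,M.$$

Splitting the sum where $N^j\approx|x-x'|^{-1}$ verifies Assumption 2.2. On an $N$-adic interval of length $N^{-j}$, the function $\psi$ differs from its chord by exactly $cN^{-sj}e_m$ at the $m$th subdivision point. Every interval $I$ contains an $N$-adic interval of length at least $|I|/(2N)$. Hence Assumption 6.1 holds with $\vartheta=s$.

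Now let $P(y,x)$ be a polynomial in $y$ whose coefficients depend on $x$. Write $\|P\|_{L^\infty}$ and $\|P\|_{C^1}$ for the sums of the corresponding norms of the coefficients, and define

$$U_j[P](y,x)=\int_0^xP(y,x')\,\sigma(y,x')^{-j-1}\,dx'.$$

The next lemma trades one degree in $y$ for one finer scale in $x$.

LEMMA 6.2. *Let Assumption 6.1 hold, and let $\mu=\min\{2s-\vartheta,1-\vartheta\}$. There exists $C_2\ge1$ with the following property. If $P$ has degree at most $j\ge1$ and bounded coefficients, and $1/\delta\in\mathbb N_+$, then some $\tilde P$ of degree at most $j-1$ satisfies*

$$\|\tilde P\|_{C^1}\le C_2\delta^{-4}\|P\|_{L^\infty},\qquad\sup_{\Gamma\times[0,1]}\big|U_j[P]-U_{j-1}[\tilde P]\big|\le C_2^j\delta^\mu\|P\|_{L^\infty}.$$

*Proof.* Partition $[0,1]$ into cells $I$ of length $\delta$. We first construct test functions on a cell. Let $\ell=c\delta^{\vartheta/s}\le\delta$, with $c$ so small that $K\ell^s\le c_0\delta^\vartheta/4$. Let $\chi$ and $\tilde\chi$ range over rescaled translates of a fixed smooth nonnegative bump, each with integral one and supported on a subinterval of $I$ of length $\ell$.

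By Assumption 6.1, the compact set of vectors $\int(\chi-\tilde\chi)\psi$ has support function at least $c_0\delta^\vartheta/2$ in every unit direction. Its convex hull therefore contains the ball of that radius. We obtain smooth functions $\varphi_1,\dots,\varphi_M$, supported in $I$, such that

$$\int\varphi_m=0,\qquad\int\varphi_m\psi=e_m,\qquad\|\varphi_m\|_{L^1}\le C\delta^{-\vartheta}.$$

Let $\varphi_0$ be one of the bumps. All these functions have $C^1$ norm at most $C\delta^{-\vartheta}\ell^{-2}\le C\delta^{-5}$.

Apply the identity $1=\sigma-y\cdot\psi$ to the constant term of $P$ to write

$$P=\sigma P^0+\sum_{m=1}^My_mP^m,\qquad\deg P^m\le j-1,\qquad\sum_{m=0}^M\|P^m\|_{L^\infty}\le C\|P\|_{L^\infty}.$$

On each cell, define

$$\tilde P=\varphi_0\int_IP^0\,dx-\frac1j\sum_{m=1}^M\varphi_m\int_IP^m\,dx.$$

The bound on $\|\tilde P\|_{C^1}$ follows.

For fixed $y$, let $f(p)=(1+y\cdot p)^{-j}$. On $\{|p|_1\le\beta\}$, its derivatives of order at most two are bounded by $C^j$. The integrands of $U_j[P]$ and $U_{j-1}[\tilde P]$ are, respectively,

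$$P^0f(\psi)-\frac1j\sum_{m=1}^MP^m\,(\partial_mf)(\psi)\qquad\text{and}\qquad\tilde Pf(\psi).$$

For every $x\in I$ and $m\ge1$, Taylor expansion about $\psi(x)$ gives

$$\Big|\int\varphi_0f(\psi)-f(\psi(x))\Big|\le C^j\delta^s,\qquad\Big|\int\varphi_mf(\psi)-(\partial_mf)(\psi(x))\Big|\le C^j\delta^{2s-\vartheta}.$$

Thus the two integrals over a whole cell differ by at most $C^j\delta^{1+\mu}\|P\|_{L^\infty}$, and there are $1/\delta$ cells. The one partial cell in $[0,x]$ contributes at most $C^j\delta^{1-\vartheta}\|P\|_{L^\infty}$. $\square$

PROPOSITION 6.3. *Under Assumption 6.1, $\psi$ has cost $C^n\log(e/\eta)$.*

*Proof.* Start from $P^{(n)}(y,x)=P(y)1_{[1/2,1]}(x)$. Then $U_n[P^{(n)}]=P\Theta$, where $\Theta=\int_0^x1_{[1/2,1]}\sigma^{-n-1}$ has the required properties. Define

$$A_n=16nC_2^n/\eta,\qquad A_{j-1}=A_j^{2+8/\mu}.$$

Given $P^{(j)}$ with $\|P^{(j)}\|_{L^\infty}\le A_j$, apply Lemma 6.2 with $1/\delta=\lceil A_j^{2/\mu}\rceil$. The result $P^{(j-1)}$ satisfies

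$$\|P^{(j-1)}\|_{C^1}\le16C_2A_j^{1+8/\mu}\le A_{j-1},$$

and the error of this step is at most $C_2^n/A_j\le\eta/n$. After $n$ steps, $Z=P^{(0)}$ does not depend on $y$. It satisfies (6.1), since $\log A_0=(2+8/\mu)^n\log A_n$. $\square$

### 6.2. Measurable Coefficients.

Without continuity, a single fine scale produces all degrees at once.

PROPOSITION 6.4. *There is a layered coefficient, satisfying Assumption 2.1, with cost $C(n+\log(1/\eta))$.*

*Proof.* Let $b=(eC_1M)^{-2}$ and $A=C_1b^{-1/2}$. For $j\ge1$, let $G_j\subset\Gamma$ be the tensor Gauss–Legendre grid with $(j+1)^M$ points. Divide $I_j=[1-2^{-j},1-2^{-j-1})$ into $m_j=\lceil(eA)^j\rceil$ equal cells, and divide each cell into $|G_j|$ equal pieces. On the pieces of each cell, let $\psi$ take the values $bg$, $g\in G_j$. Set $\psi=0$ elsewhere. Then $|\psi|_1\le Mb<1/2$.

Given $P$, $n$, and $\eta$, let $j=\max\{2n,\lceil\log(3/\eta)\rceil\}$. Consider the functional on $\Pi_j$ defined by

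$$F\mapsto\sum_{|\nu|\le n}P_\nu(-b)^{-|\nu|}\frac{\nu!}{|\nu|!}F_\nu.$$

The Gauss rule integrates $F^2$ exactly, so (3.1) bounds this functional by $A^j\max_{G_j}|F|$. By the Hahn–Banach theorem, it equals $\sum_{g\in G_j}c_gF(g)$ for some coefficients with $\sum_g|c_g|\le A^j$.

On $F(g)=\sum_{i=0}^j(-b\,y\cdot g)^i$, the functional takes the value $P(y)$. This $F$ differs from $(1+b\,y\cdot g)^{-1}$ by at most $(Mb)^j$. Hence

$$\Big|\sum_{g\in G_j}\frac{c_g}{1+b\,y\cdot g}-P(y)\Big|\le(AMb)^j=e^{-j},\qquad y\in\Gamma.$$

On each piece of $I_j$ where $\psi=bg$, let $Z$ be a rescaled bump with integral $c_g/m_j$. Let $Z=0$ outside $I_j$. The pieces have length at least $C^{-j}$, so $\|Z\|_{C^1}\le C^j$. Let $\Theta(x)$ be the fraction of the cells of $I_j$ contained in $[0,x]$. In (6.1), the whole cells contribute an error of at most $e^{-j}$, and the partial cell contributes at most $2A^j/m_j\le2e^{-j}$. $\square$

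### 6.3. Consequences for the Hessian.

For $n\ge1$ and $\tau\in(0,1]$, we impose one of the following smallness conditions on $\alpha$, with $C$ sufficiently large:

$$L\ge C^n\log(e\Lambda/\tau)\qquad\text{under Assumption 6.1},\tag{6.2a}$$

$$L\ge C\big(n+\log(\Lambda/\tau)\big)\qquad\text{for the coefficient of Proposition 6.4}.\tag{6.2b}$$

THEOREM 6.5. *Let (6.2a) or (6.2b) hold, and let $P\in\Pi_n$ be real with $\|P\|_{\ell^1}=1$.*

1. *If $P$ vanishes at all nodes, then $\langle\mathbf H_Qz,z\rangle\le\tau\|z\|_{\mathbf H}^2$ for some $z\neq0$.*
2. *If $P$ vanishes at all nodes but one and $E_Q[P^2]\le-\tau$, then $\widehat J_Q$ is unbounded below.*

*Proof.* Let $Z$ and $\Theta$ be as in (6.1). For fixed $y\in\Gamma$, put

$$U(x)=\int_0^x\frac Z\sigma,\qquad\zeta(x)=\frac{\int_0^x\sigma^{-1}}{\int_0^1\sigma^{-1}},\qquad w=U-U(1)\zeta.$$

Then $w\in H_0^1(0,1)$ solves $-(\sigma w')'=-Z'$, and $|w-P(y)(\Theta-\Theta(1)\zeta)|\le2\eta$. The function $|\Theta-\Theta(1)\zeta|$ is at most $\Theta(1)$. On $[0,\frac12]$, it is at least $\Theta(1)(1-\beta)x/2$.

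If $d=1$, take $z=-Z'$. Otherwise take $z=-Z'\Phi$, where $\Phi$ is the normalized first Dirichlet eigenfunction of $(0,1)^{d-1}$, with eigenvalue $\lambda$. Then $\mathbf S(y)z=\hat w\Phi$ and $w=(\mathbf I+\lambda\mathbf K)\hat w$, where $v=\mathbf Kf$ solves $-(\sigma v')'=\sigma f$ in $H_0^1(0,1)$. The operator $\mathbf K$ is self-adjoint, nonnegative, and uniformly bounded on $L^2(\sigma\,dx)$. The norms of $w$ and $\hat w$ are therefore comparable.

In either case, $\|z\|\le e^{T(n,\eta)}$ and, for some constant $C_3\ge1$,

$$C_3^{-n}|P(y)|-C_3\eta\le\|\mathbf S(y)z\|\le C_3^n|P(y)|+C_3\eta,\qquad y\in\Gamma.\tag{6.3}$$

Set $b=(C_1C_3)^{-n}$ and $\eta=b\sqrt{\tau/\Lambda}/(4C_3)$. By Propositions 6.3 and 6.4, condition (6.2) ensures that $\alpha\|z\|^2\le\eta^2$. The penalty and the nodes where $P$ vanishes thus contribute at most

$$\eta^2+\Lambda C_3^2\eta^2\le\tau b^2/8$$

to $\langle\mathbf H_Qz,z\rangle$.

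In the first case, (3.1) and (6.3) give $\|z\|_{\mathbf H}\ge3b/4$, which proves the claim. In the second, the remaining node $y^*$ has a weight $\omega^*<0$, and (6.3) gives

$$|\omega^*|^{1/2}\|\mathbf S(y^*)z\|\ge C_3^{-n}\sqrt\tau-\sqrt\Lambda\,C_3\eta\ge\tfrac34b\sqrt\tau.$$

Hence $\langle\mathbf H_Qz,z\rangle<0$, and $\widehat J_Q(tz)\to-\infty$ as $t\to\infty$. $\square$

## 7. The Coarsest Admissible Grid.

We now match the upper and lower bounds, first for general rules and then for the Clenshaw–Curtis hierarchy.

### 7.1. The Number of Points.

Fix $\varepsilon\in(0,1)$, on which the constants may now depend. Let $Q_*(\alpha)$ be the least number of nodes of a rule with $\Lambda\le Q$ and $\varepsilon_Q\le\varepsilon$.

THEOREM 7.1.

1. *In general, $Q_*(\alpha)\le C(\log\frac1\alpha)^M$. For the coefficient of Proposition 6.4, $Q_*(\alpha)\ge c(\log\frac1\alpha)^M$.*
2. *Under Assumption 2.2, $Q_*(\alpha)\le C(\log\log\frac1\alpha)^M$. Under Assumption 6.1, $Q_*(\alpha)\ge c(\log\log\frac1\alpha)^M$.*
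3. *Under Assumption 2.2 with $s=1$, $Q_*(\alpha)\le C$.*

*Tensor Gauss–Legendre rules achieve all three upper bounds.*

*Proof.* The Gauss rule with $n^M$ nodes has $\Lambda=1$ and is exact on $\Pi_n$. By Theorem 5.1, some $n\le C(1+\log\kappa)$ suffices.

Conversely, consider a rule with $\Lambda\le Q$ and $\varepsilon_Q\le\varepsilon$. Let $n=\lceil MQ^{1/M}\rceil$. Then $\dim\Pi_n>n^M/M!\ge Q$, so a nonzero $P\in\Pi_n$ vanishes at all nodes. If (6.2) held with $\tau=(1-\varepsilon)/2$, Theorem 6.5 would give $\varepsilon_Q\ge1-\tau>\varepsilon$. So (6.2) fails. Failure of (6.2a) implies $\log L\le CQ^{1/M}$, and failure of (6.2b) implies $L\le CQ^{1/M}$. $\square$

Under Assumption 2.2, Corollary 5.2 therefore gives any prescribed two-level contraction factor with a coarse Gauss grid of $\mathcal O((\log\log\frac1\alpha)^M)$ points and any finer Gauss grid.

### 7.2. Convexity on Sparse Grids.

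Define

$$k_*(\alpha)=M\log_2\log\log(1/\alpha).$$

THEOREM 7.2. *Consider the isotropic Clenshaw–Curtis Smolyak rules.*

1. *Under Assumption 2.2, every level $k\ge k_*(\alpha)+C$ satisfies $\varepsilon_k\le\varepsilon$. In particular, $\widehat J_k$ is strongly convex.*
2. *Under Assumption 6.1 with $M\ge2$, the objective $\widehat J_k$ is unbounded below at every level with $k_0(M)\le k\le k_*(\alpha)-C$.*

*Proof.* Lemma 3.1 and Theorem 5.1 give

$$\varepsilon_k\le C(2k)^ML^{2\gamma}R^{-n_k}\le CL^{2\gamma}R^{-n_k/2}.$$

The right side is at most $\varepsilon$ once $2^{k/M}\ge C\log L$. This proves the first claim.

For the second, take the polynomial $P$ of Lemma 3.1, whose degree is at most $n=\lceil C2^{k/M}\rceil$. By (3.1), $\|P\|_{\ell^1}\le2^MC_1^n$. After normalization, $P$ falls under the second case of Theorem 6.5 with $\tau=c2^{-k}C_1^{-2n}$. Since $\log(e\Lambda_k/\tau)\le Cn$, condition (6.2a) holds whenever $2^{k/M}\le c\log L$. $\square$

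REMARK 7.3. *Under Assumption 6.1 with $M\ge2$, every fixed level $k\ge k_0(M)$ violates the positivity assumption [7, (6.1)] for small $\alpha$. By the first claim, however, level $k$ is convex down to $\alpha=\exp(-\exp(c2^{k/M}))$ for large $k$.*

## 8. Conclusions.

In this work, we determined the worst-case order of the smallest stable collocation grid whose Hessian is spectrally equivalent to the exact one, for distributed control with an affine diffusion coefficient. Hölder continuity of any positive order reduces the count from $(\log\frac1\alpha)^M$ to at most $(\log\log\frac1\alpha)^M$. The same analysis gives the level at which isotropic Clenshaw–Curtis sparse grids become convex, and hence the level at which an MG/OPT hierarchy can safely begin.

The results are asymptotic in $\alpha$ and concern the problem before spatial discretization. The constants depend on $M$ and $s$, and we have not tried to make them small. The affine structure enters through identity (4.4), so lognormal coefficients and the moving interface in [7, Sect. 7.1] are not covered. These cases, and the dependence on $M$, remain for future work.
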